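\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathfrak{B}}

\begin{document}

\title[Dividends under a bankrupt probability constraint]
{A short proof of the Liang--Sun theorem on optimal dividends with debt
liability under a bankrupt probability constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a company whose reserve is a diffusion, which pays debt
at a constant rate and chooses its activity level in an interval
$[\alpha,\beta]$ with $\alpha>0$. Dividends are allowed only above a barrier.
The barrier is acceptable if the corresponding optimal policy, started at the
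barrier, leads to bankruptcy by time $T$ with probability at most
$\varepsilon$. Liang and Sun found the best acceptable barrier, its return
function and its policy. We give a short proof of their theorem, with one
misprinted constant corrected. A single initial value problem yields the
return function and the feedback control for every debt rate. The bankruptcy
time has the law of a quadratic functional of planar Brownian motion, and
conditioning on all but one Gaussian variable shows that the bankrupt
probability is continuous and strictly decreasing in the barrier. No
parabolic equation, comparison theorem or earlier solution of the
unconstrained problem is used.
\vskip 8pt\noindent
{\bf MSC}(2020): Primary 93E20, 91G05; Secondary 60H10, 60J60.
\vskip 8pt\noindent
{\bf Keywords:} Optimal dividend barrier; Debt liability; Bankrupt
probability; Reflected diffusion; Quadratic Brownian functional.
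\end{abstract}
\maketitle

\section{Introduction}

We consider a company that must service a debt at a fixed rate. It decides
how much business to take on, which sets both its expected profit and its
risk, and it decides when to pay dividends. The expected discounted dividends
are largest when everything above a certain barrier $b_0$ is paid out. If
this makes early bankruptcy too likely, the barrier has to be raised, and the
question is by how much.

Barrier policies for general diffusions go back to Shreve, Lehoczky and
Gaver \cite{SLG}(1984). Choulli, Taksar and Zhou \cite{CTZ}(2003) solved the
model with debt and bounded activity when there is no constraint on
bankruptcy. Paulsen \cite{Pa}(2003) treated solvency constraints, and
Bayraktar and Egami \cite{BE}(2008) gave a shorter argument for a prescribed
restriction on the barrier, without control of the risk. Models with
reinsurance were studied by He, Hou and Liang \cite{HHL}(2008), Liang and
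Huang \cite{LH}(2010) and Liang and Yao \cite{LY}(2010). The theorem proved
here is Theorem 3.1 of Liang and Sun \cite{LS}(2010), and theirs is the only
earlier proof of it that we know.

Their proof has two long parts. The first pastes together local solutions of
the Hamilton--Jacobi--Bellman (HJB) equation, using several results of
\cite{CTZ}, and is written out for one of three parameter regimes. The second
studies the bankrupt probability as a function of the barrier. Strict
monotonicity is obtained by comparing four diffusions, and continuity by
energy estimates for a parabolic boundary value problem.

We replace the first part by one Lipschitz initial value problem. If $h$ is
its solution, the function $z=\frac2\mu(\delta+ch/h')$ determines the policy:
the feedback control is $z$ truncated to $[\alpha,\beta]$, and $b_0$ is the
first point where $z\ge2\beta$. We replace the second part by an identity in
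law. The bankruptcy time for the barrier $b$ is distributed as the integral
over $[0,b]$ of the squared norm of a Gaussian process that does not depend on
$b$. Continuity and strict monotonicity then hold because a nonconstant
quadratic polynomial is unbounded and takes each value at most twice.

The ingredients are classical. Writing the return of a barrier policy as
$h(x)/h'(b)$, with $h$ first concave and then convex, follows \cite{SLG} and
\cite{LH}. Solving a one-dimensional HJB equation for its second derivative is
a standard device, see Krylov \cite{Kr}(1980), and the verification argument
is the usual one. The identity in law is a consequence of the theorem of Ray
\cite{Ra}(1963) and Knight \cite{Kn}(1963). We prove it directly, with the
exponential martingale used by Pitman and Yor \cite{PY}(1982) for squared
Bessel processes; see also Revuz and Yor \cite[Chapter XI]{RY}(1999). Our
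contribution is the short proof that results from applying these ideas to the
constrained problem.

Section 2 sets up the model and Section 3 states the theorem. Section 4 finds
the law of the bankruptcy time. Section 5 is a numerical example that the
proof does not use. Section 6 lists three lemmas, Section 7 derives the
theorem from them, and the appendix proves them.

\section{Mathematical Model}

Let $W$ be a standard Brownian motion on a filtered probability space
$(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions.
Fix a profit rate $\mu>0$, a volatility $\sigma>0$, a debt rate $\delta\ge0$,
a discount rate $c>0$ and bounds $0<\alpha<\beta<\infty$.

A policy $\pi$ specifies, for each initial reserve $x\ge0$, two adapted
c\`adl\`ag processes: the activity level $a_\pi(t)\in[\alpha,\beta]$ and the
nondecreasing cumulative dividends $L^\pi_t$, with $L^\pi_{0-}=0$. The reserve
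satisfies
\begin{equation}\label{reserve}
dR^\pi_t=(\mu a_\pi(t)-\delta)\,dt+\sigma a_\pi(t)\,dW_t-dL^\pi_t,
\qquad R^\pi_{0-}=x.
\end{equation}
No payment may exceed the current reserve, and all processes are stopped at
the bankruptcy time $\tau^\pi_x=\inf\{t\ge0:R^\pi_t\le0\}$.

For $b\ge0$ let $\Pi_b$ be the set of policies with
$\int I_{\{R^\pi_s<b\}}\,dL^\pi_s=0$. These sets decrease with $b$, and $\Pi_0$
contains every policy. Put
\[
J(x,\pi)=\EE\int_{[0,\tau^\pi_x]}e^{-ct}\,dL^\pi_t,\qquad
V(x,b)=\sup_{\pi\in\Pi_b}J(x,\pi).
\]
Given a horizon $T>0$ and a risk level $\varepsilon\in(0,1)$, the acceptable
barriers form the set
\[
\BB=\bigl\{b\ge0:\ \text{some }\pi\in\Pi_b\text{ has }
J(\cdot,\pi)=V(\cdot,b)\text{ and }\PP[\tau^\pi_b\le T]\le\varepsilon\bigr\}.
\]
The problem of \cite{LS} is to find the optimal return function
\begin{equation}\label{problem}
V(x)=\sup_{b\in\BB}V(x,b),
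\end{equation}
together with a barrier and a policy that attain it.

Besides elementary stochastic calculus we use two general facts.
\begin{itemize}
\item[(A)] A stochastic differential equation on a half-line, with bounded
Lipschitz coefficients and reflection at the endpoint, has a strong solution.
The solution is pathwise unique up to any stopping time and is a strong Markov
process (Skorokhod \cite{Sk}(1961), Lions and Sznitman \cite{LiS}(1984)).
\item[(B)] It\^o's formula for real semimartingales holds for a $C^1$ function
with Lipschitz derivative, using any version of its second derivative
(Protter \cite[Chapter IV, Section 7]{Pr}(2004)).
\end{itemize}

\section{Main Result}

Write $\LL^a\varphi=\frac12\sigma^2a^2\varphi''+(\mu a-\delta)\varphi'-c\varphi$.
Since $\alpha>0$, the HJB equation $\max_{a\in[\alpha,\beta]}\LL^ah=0$ can be
solved for $h''$. Let $h$ be the solution on $[0,\infty)$ of
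\begin{equation}\label{ivp}
h''=\min_{a\in[\alpha,\beta]}\frac{2\,[ch-(\mu a-\delta)h']}{\sigma^2a^2},
\qquad h(0)=0,\quad h'(0)=1,
\end{equation}
and define
\begin{equation}\label{zdef}
\begin{gathered}
z(x)=\frac2\mu\Bigl(\delta+c\,\frac{h(x)}{h'(x)}\Bigr),\qquad
a^*(x)=(z(x)\vee\alpha)\wedge\beta,\\
b_0=\inf\{x\ge0:z(x)\ge2\beta\}.
\end{gathered}
\end{equation}
Lemma \ref{lem:h} below shows that these are well defined and that $a^*$ is
Lipschitz. For $b\ge b_0$ put
\begin{equation}\label{gdef}
g(x,b)=\frac{h(x\wedge b)}{h'(b)}+(x-b)^+,\qquad f(x)=g(x,b_0).
\end{equation}

For $b\ge0$ the barrier policy $\pi^*_b=\{a^*(R_t),L_t\}$ pays $L_0=(x-b)^+$
at once. Afterwards $L$ is continuous, and up to bankruptcy
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&dR_t=(\mu a^*(R_t)-\delta)\,dt+\sigma a^*(R_t)\,dW_t-dL_t,\\
&R_0=x\wedge b,\qquad 0\le R_t\le b,\qquad
\textstyle\int I_{\{R_t<b\}}\,dL_t=0.
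\end{aligned}\right.
\end{equation}
By (A), with $a^*(y)=a^*(0)$ for $y<0$, this determines $(R,L)$ uniquely.
Denote the bankrupt probability by
\[
p(b)=\PP[\tau_b^{\pi^*_b}\le T],
\]
and call $1-p(b)$ the solvency of $\pi^*_b$.

\begin{theorem}[Liang and Sun]\label{main}
In the model of Section 2, let $T>0$ and $\varepsilon\in(0,1)$.
\vskip 5pt\noindent
{\rm(i)} If $p(b_0)\le\varepsilon$, then $b_0\in\BB$ and
\[
V(x)=f(x)=J(x,\pi^*_{b_0}),\qquad x\ge0.
\]
The optimal policy $\pi^*_{b_0}$ is determined uniquely by \eqref{sde}, and
its solvency is at least $1-\varepsilon$.
\vskip 5pt\noindent
{\rm(ii)} If $p(b_0)>\varepsilon$, there is exactly one $b^*$ with
$p(b^*)=\varepsilon$. It satisfies $b^*>b_0$ and $\BB=[b^*,\infty)$, and
\[
V(x)=V(x,b^*)=g(x,b^*)=J(x,\pi^*_{b^*}),\qquad x\ge0.
\]
The optimal policy $\pi^*_{b^*}$ is determined uniquely by \eqref{sde}, and
its solvency equals $1-\varepsilon$.
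\vskip 5pt\noindent
{\rm(iii)} In case {\rm(ii)}, $g(x,b^*)/g(x,b_0)\le1$ for all $x>0$.
\end{theorem}

In \cite{LS} the functions $g$ and $a^*$ are given by piecewise formulas.
Lemma \ref{lem:explicit} recovers these from \eqref{zdef} and \eqref{gdef}.

\vskip 8pt\noindent
{\bf Economic interpretation.}
(1) The constraint moves the barrier but leaves the activity rule $a^*$
unchanged.
(2) When the constraint binds, a company with reserve $0<x\le b_0$ keeps the
fraction $h'(b_0)/h'(b^*)$ of its unconstrained value.
(3) By Lemma \ref{lem:p}, $b^*$ is a continuous and strictly decreasing
function of $\varepsilon\in(0,p(b_0))$.

\section{Risk Analysis}

In this section we find the law of the bankruptcy time and show that high
barriers are safe. We use only that $a^*$ is Lipschitz, takes values in
$[\alpha,\beta]$ and does not depend on $b$.

Define the scale function $S$ and the speed density $m$ by $S(0)=0$ and
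\[
S'(x)=\exp\Bigl(-\int_0^x\frac{2(\mu a^*(y)-\delta)}{\sigma^2a^*(y)^2}\,dy\Bigr),
\qquad m(x)=\frac{2}{\sigma^2a^*(x)^2S'(x)}.
\]
The generator of \eqref{sde} is then
\[
\tfrac12\sigma^2a^{*2}u''+(\mu a^*-\delta)u'=\frac1m\Bigl(\frac{u'}{S'}\Bigr)'.
\]
Let $B$ be a standard planar Brownian motion started at the origin, and put
\begin{equation}\label{Qdef}
Y_x=B_{S(x)},\qquad Q(b)=\frac12\int_0^b|Y_x|^2\,m(x)\,dx.
\end{equation}

\begin{theorem}\label{thm:law}
For each $b\ge0$, $\tau_b^{\pi^*_b}$ has the same law as $Q(b)$. In
particular $p(b)=\PP[Q(b)\le T]$.
\end{theorem}

\begin{proof}
Both variables vanish if $b=0$. Let $b>0$, $\lambda>0$ and
$\tau=\tau_b^{\pi^*_b}$. Let $u\in C^2[0,b]$ solve the linear equation
\[
(u'/S')'=\lambda mu,\qquad u(b)=1,\quad u'(b)=0.
\]
Then $u'(x)=-\lambda S'(x)\int_x^bum\,dy$, which is nonpositive as long as $u$
is positive on $(x,b]$. Hence $u'\le0$ and $u\ge1$ on $[0,b]$. We show that
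both Laplace transforms at $\lambda$ equal $1/u(0)$.

Since $u'(b)=0$, It\^o's formula shows that
$e^{-\lambda(t\wedge\tau)}u(R_{t\wedge\tau})$ is a bounded martingale. It
starts at $1$, so letting $t\to\infty$ gives $u(0)\,\EE e^{-\lambda\tau}=1$.

Next, $v=u'/(S'u)$ satisfies $v\le0$, $v(b)=0$ and $v'=\lambda m-S'v^2$. Set
\[
N_x=\frac1{u(x)}\exp\Bigl(\tfrac12v(x)|Y_x|^2-\lambda Q(x)\Bigr),
\qquad 0\le x\le b.
\]
From $d|Y|^2=2Y\cdot dY+2S'\,dx$ and $u'/u=S'v$ we get
\[
d\log N=v\,Y\cdot dY-\tfrac12v^2|Y|^2S'\,dx.
\]
So $N$ is a local martingale, and it is a martingale because $0<N\le1$.
Therefore $\EE e^{-\lambda Q(b)}=\EE N_b=N_0=1/u(0)$.
\end{proof}

\begin{theorem}\label{thm:bound}
For $b>0$ we have $p(b)\le(2\delta b+\sigma^2\beta^2)T/b^2$. In particular
$p(b)\to0$ as $b\to\infty$.
\end{theorem}

\begin{proof}
Start \eqref{sde} at $b$ and apply It\^o's formula to $(b-R_t)^2$. The $dL$
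term vanishes, and before the bankruptcy time $\tau$ the drift is at most
$2\delta b+\sigma^2\beta^2$. Thus
$b^2p(b)\le\EE(b-R_{T\wedge\tau})^2\le(2\delta b+\sigma^2\beta^2)T$.
\end{proof}

\section{Numerical example}

\begin{example}
Take the parameters of \cite[Example 5.7]{LS}, namely $\mu=2$, $\sigma^2=50$,
$\delta=0.2$, $c=0.05$, $\alpha=0.5$ and $\beta=8$. By Lemma
\ref{lem:explicit} below, $z$ starts from $0.2$ and reaches $\alpha$, $\beta$
and $2\beta$ at
\[
x_\alpha\approx4.72,\qquad x_\beta\approx90.97,\qquad b_0\approx198.9.
\]
The value $x_\beta=94.79$ reported in \cite{LS} is the one produced by the
misprint noted after that lemma.
\end{example}

\section{Properties of $V(x,b)$ and Bankrupt Probability}

We state three lemmas, which are proved in the appendix. The first contains
all that we need to compute $V(x,b)$.

\begin{lemma}\label{lem:h}
Problem \eqref{ivp} has a unique solution $h\in C^2[0,\infty)$, and $h'>0$.
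Moreover:
\begin{itemize}
\item[(a)] For $a\in[\alpha,\beta]$ we have $\LL^ah(x)\le0$, with equality if
and only if $a=a^*(x)$.
\item[(b)] $b_0<\infty$, $h''<0$ on $[0,b_0)$, $z$ is strictly increasing on
$[0,b_0]$, and $z\ge2\beta$ on $[b_0,\infty)$.
\item[(c)] $a^*$ is Lipschitz on $[0,\infty)$.
\end{itemize}
\end{lemma}

The second gives the existence and uniqueness of $b^*$.

\begin{lemma}\label{lem:p}
The function $p$ is continuous and strictly decreasing on $[0,\infty)$.
\end{lemma}

The third serves only to match our $g$ and $a^*$ with the formulas of
\cite{LS}. Let $x_\alpha\le x_\beta\le b_0$ be the first points where
$z\ge\alpha$ and $z\ge\beta$. Let $r_-(a)<0<r_+(a)$ be the roots of
$\frac12\sigma^2a^2r^2+(\mu a-\delta)r=c$, and put $a_0=a^*(0)$ and
\[
\kappa=\frac{\mu^2+2c\sigma^2}{\mu\sigma^2},\qquad
\nu=\frac{2\delta\mu}{\mu^2+2c\sigma^2},\qquad G(y)=y+\nu\log(y-\nu).
\]

\begin{lemma}\label{lem:explicit}
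We have $a^*=\alpha$ on $[0,x_\alpha)$, $a^*=\beta$ on $[x_\beta,\infty)$, and
\[
a^*(x)=G^{-1}\bigl(\kappa(x-x_\alpha)+G(a_0)\bigr),\qquad x_\alpha\le x<x_\beta.
\]
For $b\ge b_0$,
\[
g(x,b)=
\begin{cases}
k_1\bigl(e^{r_+(\alpha)x}-e^{r_-(\alpha)x}\bigr),&0\le x<x_\alpha,\\[3pt]
k_2\Bigl[\frac{\mu a_0-2\delta}{2c}+\int_{x_\alpha}^x
\exp\bigl(-\frac{\mu}{\sigma^2}\int_{x_\alpha}^y\frac{dw}{a^*(w)}\bigr)dy\Bigr],
&x_\alpha\le x<x_\beta,\\[5pt]
k_3e^{r_+(\beta)(x-b_0)}+k_4e^{r_-(\beta)(x-b_0)},&x_\beta\le x<b,\\[3pt]
x-b+g(b,b),&x\ge b,
\end{cases}
\]
where the constants are those for which $g(\cdot,b)$ is $C^1$ and vanishes at
$0$. If $2\delta/\mu<\alpha$, then $a_0=\alpha$ and
\[
x_\alpha=\frac1{r_+(\alpha)-r_-(\alpha)}
\log\frac{r_-(\alpha)(\mu+\alpha\sigma^2r_-(\alpha))}
{r_+(\alpha)(\mu+\alpha\sigma^2r_+(\alpha))}.
\]
Otherwise $x_\alpha=0$, and if $2\delta/\mu\ge\beta$ then also $x_\beta=0$.
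\end{lemma}

For $2\delta/\mu<\alpha$ these are formulas (6.4) and (6.6) of \cite{LS}, up to
two misprints there. The constant $\nu$ is printed in (8.11) of \cite{LS} with
$c^2$ in place of $c$, and the first $x$ in (6.4) has dropped out of the
exponent.

\section{Proof of Main Result}

We first solve the problem for a fixed barrier. We include uniqueness of the
optimal policy, because the definition of $\BB$ allows any optimal policy.

\begin{theorem}\label{thm:ver}
Let $x,b\ge0$ and $\bar b=b\vee b_0$. Then
$V(x,b)=g(x,\bar b)=J(x,\pi^*_{\bar b})$. Every policy in $\Pi_b$ that attains
$V(x,b)$ has the same reserve process as $\pi^*_{\bar b}$.
\end{theorem}

\begin{proof}
Write $g=g(\cdot,\bar b)$ and use the left second derivative at $\bar b$. Then
$g\ge0$, $g(0)=0$, and $g'$ is bounded and Lipschitz. For $y>\bar b$, Lemma
\ref{lem:h}(b) gives
\[
\LL^ag(y)<\mu\beta-\delta-cg(\bar b)=\tfrac\mu2\bigl(2\beta-z(\bar b)\bigr)\le0.
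\]
Together with Lemma \ref{lem:h}(a), this shows that for $y>0$
\begin{equation}\label{v1}
\LL^ag(y)\le0,\quad\text{with equality iff }y\le\bar b\text{ and }a=a^*(y).
\end{equation}
Since $h'$ is strictly decreasing on $[0,b_0]$, we also have
\begin{equation}\label{v2}
g'>1\text{ on }[b,\bar b),\qquad g'=1\text{ on }[\bar b,\infty).
\end{equation}

Take $\pi=\{a,L\}\in\Pi_b$, with reserve $R$ and bankruptcy time $\tau$. Put
$\gamma_s=\int_0^1g'(R_s+\theta\Delta L_s)\,d\theta$, so that continuous and
lump payments alike lower $g(R)$ by $\gamma_s\,dL_s$. For $dL$-almost every
$s$ we have $R_s\ge b$. By \eqref{v2} it follows that $\gamma_s\ge1$, with
equality if and only if $R_s\ge\bar b$. Apply (B) to $e^{-ct}g(R_t)$. The
stochastic integral has a bounded integrand, so
\begin{equation}\label{ito}
\begin{split}
g(x)={}&\EE\int_{[0,t\wedge\tau]}e^{-cs}\,dL_s
+\EE\bigl[e^{-c(t\wedge\tau)}g(R_{t\wedge\tau})\bigr]\\
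&+\EE\int_{[0,t\wedge\tau]}e^{-cs}(\gamma_s-1)\,dL_s
+\EE\int_0^{t\wedge\tau}e^{-cs}\bigl(-\LL^{a(s)}g(R_s)\bigr)ds.
\end{split}
\end{equation}
All four terms are nonnegative, and letting $t\to\infty$ gives
$J(x,\pi)\le g(x)$. For $\pi^*_{\bar b}\in\Pi_b$ the last two terms vanish and
the second is at most $e^{-ct}g(\bar b)$. Hence
$J(x,\pi^*_{\bar b})=g(x)=V(x,b)$.

Conversely, suppose $J(x,\pi)=g(x)$. The last two terms of \eqref{ito} are
nondecreasing in $t$ and tend to $0$, so they vanish. Thus payments occur only
when $R_s\ge\bar b$. By \eqref{v1}, $a(s)=a^*(R_s)$ and $R_s\le\bar b$ for
almost every $s<\tau$, and the inequality extends to all $s<\tau$ by right
continuity. It follows that $L_0=(x-\bar b)^+$ and that $L$ has no later
jumps. So $(R,L)$ solves \eqref{sde} with barrier $\bar b$, and (A) finishes
the proof.
\end{proof}

Taking $b=0$ shows that $f$ and $b_0$ are the return function and the barrier
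of the unconstrained problem, as they are in \cite{CTZ} and \cite{LS}.

\vskip 8pt\noindent
{\bf Proof of Theorem \ref{main}.}
By Theorem \ref{thm:ver}, $b\in\BB$ if and only if
\[
\PP\bigl[\tau_b^{\pi^*_{b\vee b_0}}\le T\bigr]\le\varepsilon.
\]
For $b\ge b_0$ this probability is $p(b)$. For $b<b_0$ it is at least $p(b_0)$
by the strong Markov property, since a reserve started at $b_0$ must pass
through $b$ before it reaches $0$. Also $V(x,b)$ is nonincreasing in $b$,
because the sets $\Pi_b$ decrease.

(i) If $p(b_0)\le\varepsilon$, then $b_0\in\BB$. For every $b$ we have
$V(x,b)\le V(x,0)=V(x,b_0)$. So $V(x)=V(x,b_0)=f(x)=J(x,\pi^*_{b_0})$.

(ii) If $p(b_0)>\varepsilon$, Lemma \ref{lem:p} and Theorem \ref{thm:bound}
give a unique $b^*$ with $p(b^*)=\varepsilon$, and $b^*>b_0$. The criterion
above yields $\BB=[b^*,\infty)$. Hence $V(x)=V(x,b^*)$, which equals
$g(x,b^*)=J(x,\pi^*_{b^*})$ by Theorem \ref{thm:ver}.

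(iii) For $x>0$ we have $0<g(x,b^*)=V(x,b^*)\le V(x,b_0)=g(x,b_0)$.
\hfill$\Box$

\section{Appendix}

\noindent
{\bf Proof of Lemma \ref{lem:h}.}
The right side of \eqref{ivp} is a minimum of linear functions of $(h,h')$
with uniformly bounded coefficients. It is therefore globally Lipschitz, and
there is a unique solution $h\in C^2[0,\infty)$. At a first zero of $h'$ we
would have $h>0$, and so $h''>0$ by \eqref{ivp}. This is impossible, since
$h'$ is positive to the left of that point. Thus $h'>0$, $h\ge0$ and
$z\in C^1$.

Because $ch-(\mu a-\delta)h'=\frac12\mu h'(z-2a)$, we have
\begin{equation}\label{key}
h''=\frac{\mu h'}{\sigma^2}\min_{a\in[\alpha,\beta]}\frac{z-2a}{a^2},\qquad
\LL^ah=\frac{\sigma^2a^2}2\Bigl(h''-\frac{\mu h'}{\sigma^2}\cdot\frac{z-2a}{a^2}\Bigr).
\end{equation}
The derivative of $(z-2a)/a^2$ in $a$ is $2(a-z)/a^3$, so its unique minimizer
on $[\alpha,\beta]$ is $a^*$. This proves (a).

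By \eqref{key}, $h''$ has the sign of $z-2\beta$. Consequently
\begin{equation}\label{zprime}
z'=\frac{2c}\mu\Bigl(1-\frac{hh''}{h'^2}\Bigr)\ge\frac{2c}\mu
\qquad\text{wherever }z\le2\beta.
\end{equation}
So $z$ increases at rate at least $2c/\mu$ until $z\ge2\beta$, and it can never
cross the level $2\beta$ downwards. This proves (b). Finally, $a^*$ is a
truncated $C^1$ function on $[0,b_0]$ and equals $\beta$ on $[b_0,\infty)$,
which proves (c).
\hfill$\Box$

\vskip 10pt\noindent
{\bf Proof of Lemma \ref{lem:p}.}
We use $p(b)=\PP[Q(b)\le T]$ from Theorem \ref{thm:law}. Fix $0\le b_1<b_2$,
and let $\xi$ be the first coordinate of $Y_{b_2}-Y_{b_1}$. For
$0\le x\le b_2$ write
\[
Y_x=\tilde Y_x+\ell(x)\,(\xi,0),\qquad
\ell(x)=\frac{(S(x)-S(b_1))^+}{S(b_2)-S(b_1)}.
\]
The process $\tilde Y$ and the nondegenerate normal variable $\xi$ are jointly
Gaussian and uncorrelated, hence independent. Given $\tilde Y$, the variable
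$Q(b_1)$ is a constant, while $Q(b_2)$ is a quadratic polynomial in $\xi$ with
leading coefficient $\frac12\int_{b_1}^{b_2}\ell^2m\,dx>0$. Such a polynomial
equals $T$ at no more than two points and exceeds $T$ for large $\xi$.
Therefore
\begin{equation}\label{two}
\PP[Q(b_2)=T]=0,\qquad \PP[Q(b_2)>T\mid\tilde Y]>0\quad\text{a.s.}
\end{equation}

By the first relation and $Q(0)=0<T$, we have $\PP[Q(b)=T]=0$ for every
$b\ge0$. Since $Q$ has continuous paths, $p$ is continuous by dominated
convergence.

The event $\{Q(b_1)\le T\}$ has positive probability, because $B$ stays in any
given disc about the origin during $[0,S(b_1)]$ with positive probability.
Since $Q$ is nondecreasing, the second relation in \eqref{two} gives
\[
p(b_1)-p(b_2)
=\EE\bigl[I_{\{Q(b_1)\le T\}}\,\PP[Q(b_2)>T\mid\tilde Y]\bigr]>0.
\]
So $p$ is strictly decreasing.
\hfill$\Box$

\vskip 10pt\noindent
{\bf Proof of Lemma \ref{lem:explicit}.}
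By Lemma \ref{lem:h}(b), $a^*$ equals $\alpha$, $z$ and $\beta$ on
$[0,x_\alpha)$, $[x_\alpha,x_\beta)$ and $[x_\beta,\infty)$ respectively. The
value $z(0)=2\delta/\mu$ decides which intervals are empty. On the two outer
intervals $h$ solves $\LL^\alpha h=0$ with $h(0)=0$, and $\LL^\beta h=0$. This
gives the exponential pieces.

Suppose the middle interval is nonempty. Then $z(x_\alpha)=a_0>\nu$, and on
$[x_\alpha,x_\beta]$ formulas \eqref{key} and \eqref{zdef} read
\[
\frac{h''}{h'}=-\frac{\mu}{\sigma^2z},\qquad \frac h{h'}=\frac{\mu z-2\delta}{2c}.
\]
Integrating the first relation, with the second as initial condition at
$x_\alpha$, gives the middle piece of $g$. Substituting both into
\eqref{zprime} gives $z'=\kappa(1-\nu/z)$, that is, $(G(z))'=\kappa$. This is
the formula for $a^*$. If $2\delta/\mu<\alpha$, the first relation at
$x_\alpha$ says $\mu h'+\alpha\sigma^2h''=0$, and inserting the first
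exponential piece gives the value of $x_\alpha$. The pieces join in a $C^1$
way because the function \eqref{gdef} is $C^1$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BE} E. Bayraktar and M. Egami, An analysis of monotone follower
problems for diffusion processes, Math. Oper. Res. 33 (2008), 336--350;
arXiv:math/0701813.

\bibitem{CTZ} T. Choulli, M. Taksar and X. Y. Zhou, A diffusion model for
optimal dividend distribution for a company with constraints on risk control,
SIAM J. Control Optim. 41 (2003), 1946--1979.

\bibitem{HHL} L. He, P. Hou and Z. Liang, Optimal control of the insurance
company with proportional reinsurance policy under solvency constraints,
Insurance Math. Econom. 43 (2008), 474--479.

\bibitem{Kn} F. B. Knight, Random walks and a sojourn density process of
Brownian motion, Trans. Amer. Math. Soc. 109 (1963), 56--86.

\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

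\bibitem{LH} Z. Liang and J. Huang, Optimal dividend and investing control of
a insurance company with higher solvency constraints, arXiv:1005.1360 (2010).

\bibitem{LS} Z. Liang and B. Sun, Optimal control of a big financial company
with debt liability under bankrupt probability constraints, arXiv:1007.5376
(2010).

\bibitem{LY} Z. Liang and J. Yao, Optimization of dividend and reinsurance
strategies under ruin probability constraint, arXiv:1005.1361 (2010).

\bibitem{LiS} P.-L. Lions and A.-S. Sznitman, Stochastic differential
equations with reflecting boundary conditions, Comm. Pure Appl. Math. 37
(1984), 511--537.

\bibitem{Pa} J. Paulsen, Optimal dividend payouts for diffusions with solvency
constraints, Finance Stoch. 7 (2003), 457--473.

\bibitem{PY} J. Pitman and M. Yor, A decomposition of Bessel bridges,
Z. Wahrsch. Verw. Gebiete 59 (1982), 425--457.

\bibitem{Pr} P. Protter, Stochastic Integration and Differential Equations,
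2nd ed., Springer, 2004.

\bibitem{Ra} D. Ray, Sojourn times of diffusion processes, Illinois J. Math. 7
(1963), 615--630.

\bibitem{RY} D. Revuz and M. Yor, Continuous Martingales and Brownian Motion,
3rd ed., Springer, 1999.

\bibitem{SLG} S. E. Shreve, J. P. Lehoczky and D. P. Gaver, Optimal
consumption for general diffusions with absorbing and reflecting barriers,
SIAM J. Control Optim. 22 (1984), 55--75.

\bibitem{Sk} A. V. Skorokhod, Stochastic equations for diffusion processes in
a bounded region, Theory Probab. Appl. 6 (1961), 264--274.

\end{thebibliography}
\end{document}
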